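# Sample-and-Cancel: Optimal Privacy Amplification from Join Samples with User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling join tuples is an effective way to scale Select-Join-Aggregate (SJA) queries under user-level differential privacy (DP). The state-of-the-art mechanism, DP-S4S, also gains privacy from the sample, given a public bound $\Delta$ on the number of tuples per user. At sample rate $q$, its noise is at least of order $\min\{\Delta,1/q\}/\varepsilon$. The gain therefore disappears once a user can own enough tuples to be sampled almost surely.

We ask whether sampling can amplify privacy for such users, and by how much. For queries with at most two owners per tuple, at low sample rates, we determine the optimal error up to constant factors for every $\Delta$. With no bound on $\Delta$, the optimal error on a join of size $n$ is $\Theta\big(\sqrt{n/q}+1/(q\varepsilon\ln(1/\varepsilon))\big)$, capped at $n$. When $q\Delta=\Theta(1)$, the noise of DP-S4S can be reduced by almost the square of this logarithm.

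The upper bound comes from *Sample-and-Cancel*, a pure DP mechanism in which a heavy user has a large effect on the estimate, but with a random sign that nearly cancels in expectation. The lower bound covers every mechanism that sees only the sample, even under approximate DP. For more than two owners per tuple, we obtain a smaller polylogarithmic gain when $q\Delta=\Theta(1)$.

## 1 Introduction

*Differential privacy (DP)* [2] limits how much the distribution of a query answer may change between neighboring databases. Under *user-level DP*, neighbors differ in everything that one user has contributed. This is demanding for *Select-Join-Aggregate (SJA)* queries, since one user may take part in a large share of the join. The standard remedy is *truncation* [3, 4], which caps each user's contribution by solving a linear program over the join tuples.

To reduce the cost of truncation, Qiu, Xiao and Yang proposed DP-S4S [1]. It keeps each join tuple with probability $q$, truncates the sample, and adds noise. Sampling then helps privacy as well as speed, because a user with at most $\Delta$ tuples has only about $q\Delta$ of them in the sample.

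The bound $\Delta$, however, must be public and hold in the worst case, so it is often huge or unavailable. When $q\Delta$ is large, a heavy user is almost certain to be sampled, and the usual source of amplification is gone. This suggests the following question.

> *Does sampling tuples amplify user-level privacy when users may own arbitrarily many tuples? For each $\Delta$, how much amplification can any mechanism obtain?*

This paper presents *Sample-and-Cancel* and a matching lower bound, which together answer the question when each tuple has at most two owners. This case includes edge counting under node privacy and joins between customers and suppliers. Define

$$L=\ln\frac1\varepsilon,\qquad \Lambda=\min\{q\Delta,L\},\qquad \kappa=\max\left\{1,\frac{L}{\ln(eL/\Lambda)}\right\}.\tag{1}$$

Privacy is required on all instances. Accuracy is required on joins with at most $n$ tuples and at most $\tau^*$ tuples per user. For small $\varepsilon$ and $q\tau^*\le\varepsilon^3$, the optimal error is (Corollary 5.2)

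$$\Theta\left(\min\left\{n,\ \sqrt{\frac nq}+\frac{\Lambda}{q\varepsilon\kappa^2}\right\}\right).\tag{2}$$

The condition on $q\tau^*$ holds once the join is large enough relative to the sample budget and $\tau^*$. The term $\sqrt{n/q}$ is the sampling error, and Table 1 shows the remaining term.

| Tuple bound | Sample-and-Truncate [1] | Optimal |
|---|---|---|
| $q\Delta\le\varepsilon^{\Omega(1)}$ | $\Omega(\Delta/\varepsilon)$ | $\Theta(\Delta/\varepsilon)$ |
| $q\Delta=\Theta(1)$ | $\Omega(1/(q\varepsilon))$ | $\Theta(\ln^2L/(q\varepsilon L^2))$ |
| $q\Delta\ge L$, including $\Delta=\infty$ | $\Omega(1/(q\varepsilon))$ | $\Theta(1/(q\varepsilon L))$ |

*Table 1. Error due to privacy.*

The main idea is that smooth noise only needs to hide a user's *expected* effect on the estimate. Fluctuations around the expectation enter the privacy loss at second order. We therefore replace truncation with an estimator whose terms alternate in sign, as is done when estimating the number of unseen species. With two owners per tuple, the estimator comes from the matching polynomial of the join.

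The results concern the asymptotic dependence on $\varepsilon$. We do not optimize constants or report experiments.

## 2 Background

Section 2.1 recalls differential privacy, Section 2.2 defines the problem, and Section 2.3 reviews the closest prior work.

### 2.1 Differential Privacy

Two distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(O)\le e^\varepsilon P'(O)+\delta$ and $P'(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. A mechanism is *$(\varepsilon,\delta)$-DP* if its outputs on any two neighbors are $(\varepsilon,\delta)$-close. It is *$\varepsilon$-DP* if this holds with $\delta=0$. Throughout, $Z$ is a standard logistic random variable, with distribution function $1/(1+e^{-z})$.

### 2.2 SJA Queries over a Join Sample

**SJA queries.** Following [1], we work with the table $T$ of join tuples. Each tuple $t$ has a weight $w_t\in[0,1]$ and between $1$ and $l$ *owners*, the users who contribute to it. The query result is $f(T)=\sum_{t\in T}w_t$. Each user owns at most $\Delta$ tuples, where $\Delta=\infty$ is allowed. Two instances are neighbors if one results from the other by deleting all tuples of one user.

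**Sample-based mechanisms.** The sample $S$ contains each tuple of $T$ independently with probability $q\le1/2$. A *sample-based* mechanism sees the tuples of $S$, with their owners and weights, and nothing else about $T$. Its privacy is measured with respect to $T$, and includes the randomness of $S$.

For integers $n\ge1$ and $1\le\tau^*\le\Delta$, a mechanism *has error $E$* if it outputs $f(T)\pm E$ with probability at least $0.9$ whenever $|T|\le n$ and no user owns more than $\tau^*$ tuples. The mechanism may depend on all parameters, but $n$ and $\tau^*$ do not restrict its privacy guarantee.

In Sections 4 and 5, $\varepsilon$ is below a sufficiently small constant. This constant, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $l$.

### 2.3 Existing Solutions

**Truncation [3, 4].** For a threshold $\tau$, let $\bar f(T,\tau)$ be the maximum of $\sum_t x_t$ subject to $0\le x_t\le w_t$ and a total of at most $\tau$ per user. Deleting a user changes $\bar f$ by at most $\tau$. For graphs, greedy algorithms give alternatives with the same sensitivity in nearly linear time [5, 6]. Applied to $T$, all of these read the whole join.

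**Sample-and-Truncate [1].** The core of DP-S4S releases $(\bar f(S,\tau)+\mathrm{Lap}(b))/q$. Let $\tau\ge1$, and add a user with $\Delta$ unit-weight tuples to the empty instance. With $K\sim\mathrm{Bin}(\Delta,q)$, the far right tail of the output grows by the factor $\mathbf E\,e^{\min\{K,\tau\}/b}\ge e^{\Pr[K\ge1]/b}$. Hence $\varepsilon$-DP forces $b/q=\Omega(\min\{\Delta,1/q\}/\varepsilon)$. A sharper analysis of this mechanism therefore cannot improve Table 1.

**Other amplification results.** S&E [7] samples users and needs a public bound on each user's collaborators. The group privacy analyses in [8, 9] are driven by the number of sampled records in a group of bounded size.

**Estimating the unseen.** Alternating estimators go back to Good and Toulmin [10], and their logarithmic savings were established in [11, 12, 13]. We borrow the Chebyshev estimators of Wu and Yang [12] and the moment-matching method of [11, 12, 14]. The estimator in Section 3 is a relative of the Laguerre smoothing of Orlitsky, Suresh and Wu [13]. Acharya et al. [15] privatize such estimators by adding noise scaled to their worst-case sensitivity. Here, the estimators are what reduces the noise.

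## 3 Sample-and-Cancel for Single-Owner Queries

This section treats $l=1$ and $\Delta=\infty$, where the mechanism has a closed form.

Consider a count query, and credit a user who has $K$ sampled tuples with $a(K)$. Accuracy calls for $a(0)=0$ and $a(1)=1$. Truncation at $\tau=1$ sets $a(K)=1$ for all $K\ge1$, so a heavy user has expected credit close to $1$. Setting $a(K)=0$ for $K\ge2$ is better: for small $q$, every user then has expected credit at most about $1/e$. No nonnegative rule can improve on this, since a user with $1/q$ tuples is sampled exactly once with probability about $1/e$.

Algorithm 1 goes further by using negative credits.

> **Algorithm 1: Sample-and-Cancel for single-owner queries**
>
> **Input:** sample $S$, sample rate $q$, privacy parameter $\varepsilon$
>
> 1. Set $r\gets\lfloor\log_{16}(1/\varepsilon)\rfloor$, $\ \omega\gets\frac{2-q}{1-q}$, and $\sigma\gets\frac{8}{(2r+1)\varepsilon}$.
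> 2. Define $a(K)=\big(1-\binom rK(-\omega)^K\big)/(1+r\omega)$.
> 3. For each user $u$ in $S$, let $K_u$ be the number of its sampled tuples and $\bar w_u$ their average weight.
> 4. Report $\frac1q\big(\sum_u a(K_u)\bar w_u+\sigma Z\big)$.

**Lemma 3.1 (Amplification without a Tuple Bound).** *Let $\varepsilon\le1/16$ and $qr\le1/2$. Algorithm 1 is $\varepsilon$-DP for $l=1$ and $\Delta=\infty$. If no user is sampled twice, it reports $(f(S)+\sigma Z)/q$, where $\sigma=O(1/(\varepsilon L))$.*

*Proof.* The second claim follows from $a(1)=1$. For privacy, we first bound the credits. Since $2\le\omega\le3$,

$$|a(K)|\le\frac{(1+\omega)^r}{2r+1}\le\frac{\varepsilon^{-1/2}}{2r+1}.$$

Next, let $K\sim\mathrm{Bin}(x,q)$ with $x\ge1$. Put $c=1-q$ and $d=\sqrt{1-c^2}$. Then

$$\mathbf E\left[\binom rK(-\omega)^K\right]=c^{-r}\sum_i\binom xi\binom ri(-d^2)^ic^{x+r-2i}.$$

The sum is the coefficient of $X^xY^r$ in $U^xV^r$, where $U=cX+dY$ and $V=cY-dX$. On the complex torus $|X|^2=x$, $|Y|^2=r$, we have $|U|^2+|V|^2=x+r$. The weighted AM–GM inequality gives $|U|^x|V|^r\le x^{x/2}r^{r/2}$ there. By Cauchy's estimate, the coefficient has absolute value at most $1$. Since $c^r\ge1-qr\ge1/2$,

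$$|\mathbf E\,a(K)|\le\frac3{2r+1}\qquad\text{for every }x.$$

Adding a user $u$ shifts the sum in Line 4 by $D=a(K_u)\bar w_u$ (zero if $K_u=0$), which is independent of the other terms. Given $K_u\ge1$, the mean of $\bar w_u$ is the average weight of all of $u$'s tuples. Thus $|\mathbf ED|\le3\varepsilon\sigma/8$ and $|D|\le\sqrt\varepsilon\,\sigma/8$.

Let $p$ and $p'$ be the probabilities of an output event without and with $u$. Lemma A.1 and independence give

$$|p'-p|\le\left(\frac{|\mathbf ED|}{\sigma}+\frac{\mathbf ED^2}{\sigma^2}\right)p\le\left(\frac{3\varepsilon}8+\frac\varepsilon{64}\right)p\le\frac\varepsilon2\,p.$$

Hence $e^{-\varepsilon}p\le p'\le e^\varepsilon p$. ∎

## 4 Sample-and-Cancel for Multi-Owner Queries

This section handles $l=2$ with any $\Delta$, and $l\ge3$ with $q\Delta\le L$. We pad each tuple with fresh dummy users so that it has exactly $l$ owners. In particular, the results for $l=2$ cover $l=1$. Write $\gamma=1/(l-1)$.

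**Challenges.** Three difficulties arise when tuples are shared. First, one user changes the loads of many others, so separate credits per user no longer suffice. Second, that user's effect is correlated with the rest of the estimate. Third, a polynomial estimator can be controlled only on bounded loads, so very heavy users must be removed in a stable way. Section 4.1 addresses the first two, and Section 4.2 the third. Section 4.3 analyzes utility.

### 4.1 A Polynomial with Small Expected Sensitivity

Give each tuple a *rate* $\mu_t\ge0$. The *load* of user $v$ is $\lambda_v=\sum_{t\ni v}\mu_t$. We write $\mu-v$ for $\mu$ with the rates of $v$'s tuples set to zero.

**Lemma 4.1 (Moment Representation).** *Every instance has homogeneous polynomials $F_1,F_2,\dots$ in its rates, with $F_j$ of degree $j$, such that:*

*(a) All coefficients are nonnegative, and $F_1=\sum_t\mu_t$. Setting some rates to zero gives the polynomials of the remaining instance. If no two tuples share an owner, $F_j$ is a multiple of $\sum_t\mu_t^j$.*

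*(b) Suppose all loads are at most $H$. For every user $v$ and integer $j_0\ge1$, there is a nonnegative measure $\nu$ on $[0,4H]$ with*

$$F_j(\mu)-F_j(\mu-v)=\int x^{j-1}\,d\nu(x)\quad(1\le j\le j_0),\qquad \int\min\{1,\theta/x\}^2\,d\nu(x)\le4H^{1-\gamma}\theta^\gamma\quad(\theta>0).$$

The proof is in Appendix B.1. For $l=2$, the $F_j$ are scaled power sums of the squared roots of the matching polynomial. Deleting a user gives interlacing roots, which makes $\nu$ at most Lebesgue measure.

Assume $\kappa\ge60$, and set

$$r=\lfloor\kappa/60\rfloor,\qquad H=\min\{q\Delta,10L\},\qquad\eta=\frac{16H}{r^{2\gamma}},\qquad\sigma=\frac{8\eta}{\varepsilon}.$$

Let $\mathrm{Ch}_r$ be the Chebyshev polynomial of the first kind. With $\xi=x/(4H)$, define

$$h(x)=\left(\frac{1-\mathrm{Ch}_r(1-2\xi)}{2r^2\xi}\right)^2=\sum_{i=0}^{2r-2}h_ix^i,\qquad\Phi=\sum_{j=1}^{2r-1}h_{j-1}F_j.$$

For $\xi=\sin^2\alpha$, the expression in parentheses equals $\sin^2(r\alpha)/(r^2\sin^2\alpha)$. Thus $h_0=1$, and $0\le h(x)\le\min\{1,\theta/x\}^2$ on $[0,4H]$ for $\theta=4H/r^2$. By Lemma 4.1(b),

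$$0\le\Phi(\mu)-\Phi(\mu-v)\le\eta\qquad\text{whenever all loads are at most }H.\tag{3}$$

Write $\Phi(\mu)=\sum_kc_k\mu^k$, where $k$ ranges over exponent vectors. For a vector of counts $N$, define

$$\hat\Phi(N)=\sum_kc_k(N)_k,\qquad(N)_k=\prod_tN_t(N_t-1)\cdots(N_t-k_t+1).$$

By Lemma 4.1(a), $\hat\Phi(N)$ depends only on the tuples with $N_t>0$. It equals $\sum_tN_t$ if every user has load at most $1$ under $N$.

Call $\mu$ *light* if all its loads are at most $q\Delta$ and $\sum_v(e^{\lambda_v}-1)\le\varepsilon^{-10}-1$. The loads of a light vector are at most $H$.

**Lemma 4.2 (Privacy on Light Instances).** *Let $\mu$ be light, and let $N_t\sim\mathrm{Poi}(\mu_t)$ independently. For every user $v$, the variables $\hat\Phi(N)+\sigma Z$ and $\hat\Phi(N-v)+\sigma Z$ are $(\varepsilon/2,6\varepsilon^5)$-close.*

The proof is in Appendix B.2. The intuition is that each monomial involves fewer than $2r$ tuples. Conditioning on their presence moves the rest of the estimate by much less than $\sigma$, so the correlation is also a second-order effect.

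### 4.2 The Complete Mechanism

Algorithm 2 has three stages. The first turns $S$ into two independent Poisson samples. The second uses one of them to remove heavy users and to measure the size of the instance. The third evaluates $\hat\Phi$ on the other.

> **Algorithm 2: Sample-and-Cancel for multi-owner queries**
>
> **Input:** sample $S$, sample rate $q$, tuple bound $\Delta$, privacy parameter $\varepsilon$
>
> *Stage 1: build two Poisson samples*
>
> 1. For each $t\in S$, create $i\ge1$ copies with probability $\Pr[\mathrm{Poi}(qw_t)=i]/q$, and none otherwise.
> 2. Give each copy an independent uniform time in $[0,2]$. Let $P_1$ contain the copies with time at most $1$, and $P_2$ the rest.
>
> *Stage 2: remove heavy users and measure the size*
>
> 3. If $l=2$, scan $P_1$ in time order and build a greedy matching. Let $J$ be its size. Delete from $P_2$ every copy with a matched owner.
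> 4. If $l\ge3$, set $J\gets|P_1|$.
>
> *Stage 3: release the result*
>
> 5. Let $N_t$ count the copies of $t$ in $P_2$. Let $y$ be the point of $\{0,\dots,\lceil\varepsilon^{-2}\rceil\}$ nearest to $\hat\Phi(N)+\sigma Z$.
> 6. With probability $\min\{1,\varepsilon^5J\}$, reset $y$ to $0$.
> 7. With probability $\varepsilon$, replace $y$ by a uniform element of $\{0,\dots,\lceil\varepsilon^{-2}\rceil\}$.
> 8. Report $2y/q$.

Line 1 is well defined because $1-e^{-qw_t}\le q$. Including the randomness of $S$, the copies of the tuples of $T$ form independent Poisson processes with rates $\mu_t=qw_t/2$.

**Lemma 4.3.** *Let $\kappa\ge60$. If $l=2$ or $q\Delta\le L$, then Algorithm 2 is $\varepsilon$-DP.*

The proof is in Appendix B.3. It adapts three known ideas. Adding a user changes the set left unmatched by a greedy matching by one user, as in [5, 6]. Random greedy selection leaves a sparse remainder, as in [19]. Finally, mixing in a uniform output is a folklore way to remove a small $\delta$.

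### 4.3 Utility Analysis

**Lemma 4.4 (Upper Bound).** *Let $q\tau^*\le\varepsilon^3$ and $l\ge2$. If $l=2$ or $q\Delta\le L$, some sample-based $\varepsilon$-DP mechanism has error*

$$O\left(\min\left\{n,\ \sqrt{\frac nq}+\frac{\Lambda}{q\varepsilon\,\kappa^{2/(l-1)}}\right\}\right).$$

*Proof.* Let $s=qn$. Reporting $0$ has error $n$, which also settles the case $s\le1$. Assume $s>1$. By Chebyshev's inequality, $f(S)=qf(T)\pm O(\sqrt s)$ with probability $0.99$. There are three cases.

*Case 1: $s>\varepsilon^{-2}$.* Use Sample-and-Truncate with $\tau=\lceil\varepsilon\sqrt s\rceil$ and $b=\tau/\varepsilon\le2\sqrt s$. This is $\varepsilon$-DP without any amplification. Suppose user $u$ owns $x_u$ tuples, of which $K_u$ are sampled. Truncation loses at most $\sum_u(K_u-\tau)_+\le\sum_u\binom{K_u}{\tau+1}$. The expected loss is at most

$$\sum_u(qx_u)^{\tau+1}\le ls\,\varepsilon^{3\tau}\le l\sqrt s\,\tau\varepsilon^{3\tau-1}=O(\sqrt s).$$

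By Markov's inequality, the error is $O(\sqrt s/q)=O(\sqrt{n/q})$.

*Case 2: $\kappa<60$.* Here $\Lambda=q\Delta$, since otherwise $\kappa=L$. Report $(f(S)+\mathrm{Lap}(b))/q$ with $b=\max\{1,2q\Delta/\varepsilon\}$. A user with $K$ sampled tuples changes the density by a factor within $e^{\pm K/b}$. We have $\mathbf Ee^{K/b}\le\exp(q\Delta(e^{1/b}-1))\le e^\varepsilon$, and hence $\mathbf Ee^{-K/b}\ge e^{-\varepsilon}$. The mechanism is therefore $\varepsilon$-DP, with error $O(\sqrt{n/q}+\Delta/\varepsilon)$.

*Case 3: $s\le\varepsilon^{-2}$ and $\kappa\ge60$.* Use Algorithm 2. The expected number of pairs of copies that share an owner is at most $\sum_u(qx_u)^2/2\le q\tau^*\cdot ls/2\le l\varepsilon/2$. If there is no such pair, Stage 2 deletes nothing and $\hat\Phi(N)=|P_2|$. The original size of $P_2$ is Poisson with mean $qf(T)/2\le\varepsilon^{-2}$. Lines 6 and 7 alter $y$ with probability $O(\varepsilon)$. The error is thus $O((\sqrt s+\sigma)/q)$, where $\sigma=O(\Lambda/(\varepsilon\kappa^{2\gamma}))$. ∎

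**Comparison with DP-S4S.** For $q\Delta=\Theta(1)$ and any fixed $l\ge2$, the privacy term is smaller than that of Sample-and-Truncate by a factor $\Omega((L/\ln L)^{2/(l-1)})$. This covers triangle and path counts. For $l\le2$, a factor $\Omega(L)$ remains when $\Delta=\infty$. These gains affect the total error when the sample has fewer than about $\varepsilon^{-2}$ tuples. For larger samples, sampling error dominates.

## 5 Lower Bound

We now show that no other use of the sample can improve on (2).

**Lemma 5.1 (Lower Bound).** *For all $l\ge1$, $\tau^*\ge1$ and $\delta\le\varepsilon$, every sample-based $(\varepsilon,\delta)$-DP mechanism has error*

$$\Omega\left(\min\left\{n,\ \sqrt{\frac nq}+\frac{\Lambda}{q\varepsilon\kappa^2}\right\}\right).$$

*Proof.* An *$x$-user* owns $x$ tuples of weight one, whose other owners own nothing else. Our instances consist of such users, with distinct identifiers assigned at random. The sample then carries no information beyond the numbers $Y_j$ of these users with exactly $j\ge1$ sampled tuples. We bound the two error terms separately.

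*Sampling error.* Compare $n$ and $n-g$ many $1$-users, where $g=\max\{1,\lfloor c_0\min\{n,\sqrt{n/q}\}\rfloor\}$ for a small constant $c_0$. Binomial distributions are unimodal, so the samples have total variation distance at most $gq\max_j\Pr[\mathrm{Bin}(n-g,q)=j]$. If $g=1$, this is at most $q\le1/2$. Otherwise the maximum is $O(1/\sqrt{nq})$, and the distance is again at most $1/2$. The error is therefore at least $g/2$. This proves the lemma for $n<100$, so assume $n\ge100$.

*Moment matching.* Let $\Delta'=\min\{\Delta,\lfloor L/q\rfloor\}$, so that $\Lambda/2\le q\Delta'\le\Lambda$. Let $R=\lceil30\kappa\rceil$. We claim that there are reals $b_0,\dots,b_{\Delta'}$ with

$$\sum_x|b_x|\le\frac{4R^2}{\Delta'},\qquad\sum_xb_x\,p(x)=p(1)-p(0)\quad\text{for all polynomials }p\text{ of degree at most }R.$$

If $R^2>\Delta'/2$, take $b_1=1$, $b_0=-1$ and all others zero. Otherwise, we follow Ehlich and Zeller [18]. Suppose $|p|\le1$ on $\{0,\dots,\Delta'\}$, and let $M=\max_{[0,\Delta']}|p|$. Markov's polynomial inequality gives $|p'|\le2R^2M/\Delta'$ on this interval. Hence $M\le1+R^2M/\Delta'$, so $M\le2$ and $|p(1)-p(0)|\le4R^2/\Delta'$. The Hahn–Banach theorem gives the claim.

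Set $G=\min\{n/2,\ \Delta'/(400R^2\varepsilon)\}$. Then $G\sum_x|b_x|\le0.01/\varepsilon$. Also $G\ge50$ for small $\varepsilon$, since $R=O(L)$. Define three random instances, using independent Poisson variables:

- $U$ has $\mathrm{Poi}(G)$ many $1$-users.
- $T_0$ has $\mathrm{Poi}(G\max\{b_x,0\})$ many $x$-users for each $x\ge1$.
- $T_1$ consists of $U$ and $\mathrm{Poi}(G\max\{-b_x,0\})$ further $x$-users for each $x\ge1$.

Under either $T_0$ or $T_1$, the $Y_j$ are independent Poisson variables. Let $d_x=G(b_x-\mathbf 1[x=1])$. The difference between the two means of $Y_j$ is the coefficient of $z^j$ in

$$\sum_{x\ge1}d_x(1+q(z-1))^x=\sum_{i\ge0}q^i(z-1)^i\sum_{x\ge1}d_x\binom xi.$$

The terms with $1\le i\le R$ vanish by the claim, and the term $i=0$ is constant. Two Poisson distributions have total variation distance at most the difference of their means. So the samples of $T_0$ and $T_1$ have distance at most

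$$\frac{0.01}{\varepsilon}\sum_{i>R}\frac{(2\Lambda)^i}{i!}\le\frac{0.01}\varepsilon\sum_{i>R}\left(\frac{2e\Lambda}{R}\right)^i.$$

Put $y=eL/\Lambda$. From $R\ge30L/\ln y$ and $\ln y\le\sqrt y$, we get $2e\Lambda/R\le1/(2\sqrt y)$. The last sum is thus at most $y^{-R/2}\le\varepsilon$, and the distance is at most $0.01$.

*Privacy.* Outputs on neighbors have total variation distance at most $\varepsilon+\delta\le2\varepsilon$. Passing from $\varnothing$ to $T_0$ and from $U$ to $T_1$ adds at most $0.01/\varepsilon$ users in total, in expectation. Hence the outputs on $\varnothing$ and $U$ have distance at most $0.03$.

However, $G/2\le|U|\le n$ with probability at least $0.9$. If the error were below $G/4$, the output would exceed $G/4$ with probability at least $0.81$ on $U$, and at most $0.1$ on $\varnothing$. So the error is at least $G/4=\Omega(\min\{n,\Lambda/(q\varepsilon\kappa^2)\})$. ∎

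Lemmas 4.4 and 5.1 give the main result.

**Corollary 5.2 (Optimal Error).** *Let $l\le2$ and $q\tau^*\le\varepsilon^3$. For every $\tau^*\le\Delta\le\infty$ and $0\le\delta\le\varepsilon$, the optimal error of sample-based $(\varepsilon,\delta)$-DP mechanisms is given by (2).*

*In particular, let $\Delta=\infty$, let $\alpha$ be below a small absolute constant, and let $n$ be sufficiently large given $\alpha,\varepsilon,\tau^*$. The expected sample size $qn$ that is necessary and sufficient for error $\alpha n$ is*

$$\Theta\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon\ln(1/\varepsilon)}\right).$$

## 6 Conclusion

Sampling join tuples amplifies user-level privacy even when contributions are unbounded. For at most two owners per tuple and low sample rates, the best possible gain over truncation is then $\Theta(\ln(1/\varepsilon))$, and (2) gives the optimal error for every tuple bound.

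Two cases remain open. For $l\ge3$, our bounds differ by a polylogarithmic factor in $1/\varepsilon$, and we obtain no gain when $\Delta=\infty$, because the stability argument for greedy matchings fails on hypergraphs. We have also not determined the optimal error when $q\tau^*>\varepsilon^3$.

## References

1. Y. Qiu, X. Xiao, Y. Yang. DP-S4S: Accurate and scalable Select-Join-Aggregate query processing with user-level differential privacy. *Proc. ACM Manag. Data* 4(3), 2026. arXiv:2603.14994.
2. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.
3. S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.
4. W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022.
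5. W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. *SIGMOD*, 2016.
6. I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.
7. J. Fang, K. Yi. Privacy amplification by sampling under user-level differential privacy. *Proc. ACM Manag. Data* 2(1), 2024.
8. Y. Jiang, X. Luo, Y. Yang, X. Xiao. Calibrating noise for group privacy in subsampled mechanisms. *PVLDB* 18(2), 2024.
9. J. Schuchardt, M. Stoian, A. Kosmala, S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867, 2024.
10. I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.
11. G. Valiant, P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
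12. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
13. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
14. S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39, 2009.
15. J. Acharya, G. Kamath, Z. Sun, H. Zhang. INSPECTRE: Privately estimating the unseen. *ICML*, 2018.
16. O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
17. R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*. 2nd ed., De Gruyter, 2012.
18. H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86, 1964.
19. K. J. Ahn, G. Cormode, S. Guha, A. McGregor, A. Wirth. Correlation clustering in data streams. *ICML*, 2015.

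## A Useful Lemmas

**Lemma A.1 (Logistic Noise).** *For an event $O$, let $\varphi(y)=\Pr[y+\sigma Z\in O]$. Then $|\varphi'|\le\varphi/\sigma$, and for $|d|\le\sigma$,*

$$|\varphi(y+d)-\varphi(y)-d\varphi'(y)|\le\frac{d^2}{\sigma^2}\varphi(y),\qquad|\varphi'(y+d)-\varphi'(y)|\le\frac{2|d|}{\sigma^2}\varphi(y).$$

*Proof.* The density $\rho$ of $Z$ satisfies $\rho\le1/4$, $\rho'=-\rho\tanh(z/2)$ and $\rho''=\rho(1-6\rho)$. Hence $|\varphi'|\le\varphi/\sigma$ and $|\varphi''(y+x)|\le e^{|x|/\sigma}\varphi(y)/\sigma^2$. Integrate in $x$, using $e^x-1\le2x$ and $e^x-1-x\le x^2$ on $[0,1]$. ∎

**Lemma A.2 (Heilmann–Lieb [16]).** *For a graph on $m$ vertices with nonnegative edge weights $\mu_t$, the polynomial $\sum_M(-1)^{|M|}X^{m-2|M|}\prod_{t\in M}\mu_t$, summed over matchings $M$, has only real roots. The roots obtained after deleting a vertex weakly interlace them.*

Parallel edges are covered by adding their weights.

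**Lemma A.3 (Stieltjes Representation [17, Ch. 7]).** *Let $W$ be analytic on $\mathbb C\setminus(-\infty,-1/a]$ and nonnegative on $(-1/a,\infty)$. Suppose $\operatorname{Im}W\le0$ on the upper half-plane, and $W(z)\to0$ as $z\to+\infty$. Then $W(z)=\int(1+zx)^{-1}d\nu(x)$ for a finite nonnegative measure $\nu$ on $[0,a]$.*

## B Proofs

### B.1 Proof of Lemma 4.1

**Two owners.** Let $\mathcal Z_\mu(z)=\sum_Mz^{|M|}\prod_{t\in M}\mu_t$, summed over matchings. Define $F_j$ by

$$-\ln\mathcal Z_\mu(-z)=\sum_{j\ge1}F_j(\mu)z^j.$$

Splitting matchings according to how they cover $v$ shows that $Q_{\mu,v}=\mathcal Z_{\mu-v}(-z)/\mathcal Z_\mu(-z)$ satisfies

$$Q_{\mu,v}=\Big(1-z\sum_{t=\{v,v'\}}\mu_tQ_{\mu-v,v'}\Big)^{-1}.$$

By induction on the number of users, $Q_{\mu,v}$ and $\ln Q_{\mu,v}$ have nonnegative coefficients. Deleting users one at a time expresses $-\ln\mathcal Z_\mu(-z)$ as a sum of such logarithms, so $F_j$ has nonnegative coefficients. The rest of (a) is immediate from the definition.

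If all loads are at most $H$, the same induction gives $\mathcal Z_\mu(-z)>0$ and $Q_{\mu,v}\le2$ for $0\le z\le1/(4H)$. By Lemma A.2, $\mathcal Z_\mu(z)=\prod_i(1+zx_i)$, where the $x_i$ are the squares of the positive roots. It follows that $x_i\le4H$ and $F_j=\sum_ix_i^j/j$.

Let $x_i'$ be the corresponding numbers for $\mu-v$. After sorting and padding with zeros, interlacing gives $x_1\ge x_1'\ge x_2\ge x_2'\ge\cdots$. Take $\nu$ to be Lebesgue measure on $\bigcup_i[x_i',x_i]$. It has the required moments, and $\int_0^\infty\min\{1,\theta/x\}^2dx=2\theta$.

**Three or more owners.** Define formal power series $y_v$ in the rates by

$$y_v=\Big(1+\sum_{t\ni v}\mu_t\prod_{v'\in t\setminus v}y_{v'}\Big)^{-\gamma}.\tag{4}$$

Starting from $y_v=1$, the $i$-th iterate of (4) has the correct coefficients through degree $i$. The iteration also shows that $y_v(-\mu)$ has nonnegative coefficients. Put

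$$F=\sum_t\mu_t\prod_{v\in t}y_v+\sum_v\int_1^{y_v}(1-x^{1-l})\,dx.$$

By (4), the partial derivative of this expression in each $y_v$ vanishes. Hence $\partial F/\partial\mu_t=\prod_{v\in t}y_v$. Let $(-1)^{j-1}F_j$ be the part of $F$ of degree $j$. By Euler's identity, $jF_j$ is the degree-$j$ part of $\sum_t\mu_t\prod_{v\in t}y_v(-\mu)$. All claims of (a) follow.

For (b), assume that $v$ has positive load, since otherwise $\nu=0$ works. For $s\in(0,1]$, let $\mu^s$ be $\mu$ with the rates of $v$'s tuples multiplied by $s$. Evaluate all the $y$'s at $z\mu^s$, and set $b(z)=\sum_{t\ni v}\mu_t\prod_{v'\in t\setminus v}y_{v'}$. Then

$$\frac{d}{ds}F(z\mu^s)=zW_s(z),\qquad W_s=b(1+szb)^{-\gamma}=b^{1-\gamma}\left(\frac1{1/b+sz}\right)^\gamma.\tag{5}$$

In $b$, replace the $y$'s by their $j_0$-th iterates. This preserves the coefficients of $W_s$ through degree $j_0$.

Let $\mathcal S$ be the class of functions that are analytic on $\mathbb C\setminus(-\infty,-1/(4H)]$, positive at its real points, and nonzero with argument in $[-\arg z,0]$ on the upper half-plane. It is closed under positive linear combinations and weighted geometric means.

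We claim that in every iterate, each $y_{v'}^{\,l-1}$ lies in $\mathcal S$, is at most $2$ on $(-1/(4H),0]$, and is at most $1$ on $[0,\infty)$. This holds initially. A product of $l-1$ of the $y$'s is a geometric mean of such functions, so it has the same three properties. The sum in (4) is therefore $zg(z)$, where $g\in\mathcal S\cup\{0\}$ and $g\le2H$ on the negative segment. Thus $1+zg$ has argument in $[0,\arg z]$, is at least $1/2$ on the negative segment, and is at least $1$ on $[0,\infty)$. Taking reciprocals completes the induction.

The same reasoning puts $b$ and $1/(1/b+sz)$ in $\mathcal S$. Hence $W_s\in\mathcal S$, and $W_s(z)\le H^{1-\gamma}(sz)^{-\gamma}$ for $z>0$. Lemma A.3 gives a measure $\nu_s$ on $[0,4H]$ that represents $W_s$. Its moments are polynomials in $s$, so $\nu=\int_0^1\nu_s\,ds$ is well defined. Integrating (5) over $s$ and comparing coefficients gives the moment identities. Finally, since $\gamma\le1/2$,

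$$\int\min\{1,\theta/x\}^2d\nu\le2\int\frac{d\nu}{1+x/\theta}=2\int_0^1W_s(1/\theta)\,ds\le\frac{2H^{1-\gamma}\theta^\gamma}{1-\gamma}\le4H^{1-\gamma}\theta^\gamma.\qquad∎$$

### B.2 Proof of Lemma 4.2

Let $B=25L$ and $A=H\varepsilon^{-1/5}$. For a user $u$, let $\mathcal K_u$ be the set of exponent vectors of $\Phi$ that involve a tuple of $u$. We first show that

$$\sum_{k\in\mathcal K_u}|c_k|\,y^k\le A\qquad\text{for every vector }y\ge0\text{ with loads at most }B.\tag{6}$$

The coefficients of $\mathrm{Ch}_r(1-2\xi)$ alternate in sign, so their absolute values sum to $\mathrm{Ch}_r(3)\le6^r$. Hence $\sum_i|h_i|(4H)^i\le36^r$.

Apply Lemma 4.1(b) with $B$ in place of $H$. The case $j=1$ shows that $\nu$ has mass at most $B$, so $F_j(y)-F_j(y-u)\le B(4B)^{j-1}$. Since the $F_j$ have nonnegative coefficients, the left side of (6) is at most

$$B\sum_i|h_i|(4B)^i\le H\left(\frac{6B}H\right)^{2r}\le H\left(\frac{150L}{\Lambda}\right)^{2r}\le He^{12r\ln(eL/\Lambda)}\le A.$$

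Now write $Y(N)=\hat\Phi(N-v)$ and $D(N)=\hat\Phi(N)-Y(N)=\sum_{k\in\mathcal K_v}c_k(N)_k$. The quantity $(N)_k$ is nondecreasing in $N$ and lies in $[0,N^k]$. So, as long as all loads stay at most $B$, (6) gives two bounds: $|D|\le A$, and adding one copy of a tuple changes $Y$ by at most $A$. Also $r\le L$ and $A/\sigma\le L^2\varepsilon^{4/5}$. For small $\varepsilon$, therefore,

$$2rA\le\sigma,\qquad5rA^2/\sigma^2\le\varepsilon/8.$$

A Poisson variable $X$ with mean $\lambda$ has $\mathbf E[2^X-1]=e^\lambda-1$. Since $\mu$ is light, Markov's inequality and a union bound show that some load of $N$ exceeds $23L$ with probability

$$\beta\le\frac{\varepsilon^{-10}}{2^{23L}-1}\le\varepsilon^5.$$

Fix an event, and define $\varphi$ as in Lemma A.1. Let $p=\mathbf E\varphi(Y)$ and $p'=\mathbf E\varphi(Y+D)$. Let $\chi(N)$ indicate that all loads of $N$ are at most $B$. By Lemma A.1,

$$\big|p'-p-\mathbf E[\chi D\varphi'(Y)]\big|\le\frac{A^2}{\sigma^2}p+\beta.$$

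Independent Poisson variables satisfy $\mathbf E[(N)_k\,g(N)]=\mu^k\,\mathbf E\,g(N+k)$ for every bounded $g$. Therefore

$$\mathbf E[\chi D\varphi'(Y)]=\sum_{k\in\mathcal K_v}c_k\mu^k\,\mathbf E\big[\chi(N+k)\,\varphi'(Y(N+k))\big].$$

Each $k$ adds fewer than $2r\le2L$ copies. If all loads of $N$ are at most $23L$, then $\chi(N+k)=1$ and $|Y(N+k)-Y(N)|\le2rA$. By Lemma A.1, each expectation on the right thus differs from $\mathbf E\varphi'(Y)$ by at most $4rAp/\sigma^2+2\beta/\sigma$.

Moreover, $|\mathbf E\varphi'(Y)|\le p/\sigma$. The coefficients satisfy $\big|\sum_{k\in\mathcal K_v}c_k\mu^k\big|\le\eta$ by (3), and $\sum_{k\in\mathcal K_v}|c_k|\mu^k\le A$ by (6). Altogether,

$$|p'-p|\le\left(\frac\eta\sigma+\frac{5rA^2}{\sigma^2}\right)p+3\beta\le\frac\varepsilon4\,p+3\varepsilon^5.$$

This implies $(\varepsilon/2,6\varepsilon^5)$-closeness. ∎

### B.3 Proof of Lemma 4.3

Let $T'$ be $T$ together with the tuples of a user $u$. Couple the two runs so that shared tuples have the same copies and times. Primes refer to the run on $T'$. We first show that the values of $y$ after Line 6 are $(\varepsilon/2,O(L\varepsilon^5))$-close.

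**Two owners.** Call a user *available* if it is unmatched, and treat $u$ as unavailable from the start in the run on $T$. We claim that the two available sets always differ by exactly one user. Suppose they are $V$ and $V\cup\{v\}$, in either order. The runs treat the next copy alike unless its owners are $v$ and some $v'\in V$. In that case the sets become $V$ and $V\setminus\{v'\}$, which proves the claim.

Call the tuples whose owners are both available at the end the *remaining instance*. By the claim, the two remaining instances differ by the deletion of one user. Counting matched users also gives $J\le J'\le J+1$.

Next, we show that in either run,

$$\Pr[J<\varepsilon^{-5}\text{ and the remaining instance is not light}]=O(\varepsilon^5).\tag{7}$$

Let $I_v(s)$ indicate that $v$ is available at time $s$. Let $X_v(s)$ be the integral over $[0,s]$ of the total rate of those tuples of $v$ whose owners are both available. The integrand is the rate at which $v$ becomes matched. Hence $e^{X_v(s)}I_v(s)$ is a bounded martingale on $[0,1]$ that starts at $1$.

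Let $\zeta$ be the first time the matching reaches size $\lceil\varepsilon^{-5}\rceil$, or $1$ if it never does. Optional stopping gives

$$\mathbf E\sum_v\big(e^{X_v(\zeta)}-1\big)I_v(\zeta)=\sum_v\Pr[I_v(\zeta)=0]\le2\lceil\varepsilon^{-5}\rceil.$$

If $J<\varepsilon^{-5}$, then $\zeta=1$. The integrand defining $X_v$ never increases, so $X_v(1)$ is at least the load of $v$ in the remaining instance. Markov's inequality now gives (7).

Condition on the coupled first samples, which are independent of the second samples. The two reset probabilities in Line 6 differ by at most $\varepsilon^5$. If $J'\ge\varepsilon^{-5}$, both runs reset with probability at least $1-\varepsilon^5$. If both remaining instances are light, Lemma 4.2 applies to the larger one. In either case, the conditional outputs are $(\varepsilon/2,O(\varepsilon^5))$-close. By (7), all other outcomes have total probability $O(\varepsilon^5)$. Averaging gives the required closeness.

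**Three or more owners.** Here $q\Delta\le L$, and the reset is independent of $P_2$. Since $J'\ge J$ and $\mathbf E[J'-J]\le L$, the reset probabilities differ by at most $L\varepsilon^5$. Let $m$ be the total rate of $T'$.

If $m>\varepsilon^{-6}$, Chebyshev's inequality gives $\Pr[J'<\varepsilon^{-5}]\le4\varepsilon^6$, so both runs reset with probability $1-O(L\varepsilon^5)$. Otherwise, $\sum_v(e^{\lambda_v}-1)\le e^L\cdot lm\le l\varepsilon^{-7}$. Then $T'$ is light, and Lemma 4.2 applies.

**Pure DP.** After Line 7, every value has probability at least $\varepsilon/(\lceil\varepsilon^{-2}\rceil+1)\ge\varepsilon^3/3$ in both runs. The ratio of its probabilities, in either order, is therefore at most $e^{\varepsilon/2}+O(L\varepsilon^2)$. For small $\varepsilon$, this is at most $e^\varepsilon$. ∎
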